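\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Wilks' theorem to every order for Fr\'echet means on open books}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an open book, the empirical likelihood (EL) statistic for the Fr\'echet mean has three possible limit laws, according as the mean is non-sticky, sticky or half-sticky. We construct one calibration of this statistic that is accurate to any prescribed order in all three regimes. It requires no knowledge of the regime and no tuning parameter. If the distribution has more than $s+2$ moments and dominates a multiple of Lebesgue measure on some ball, the coverage error is $O(n^{-s/2})$. The undercoverage is $O(n^{-s/2})$ uniformly, including through the transitions between regimes. The result also holds on products of open books, whose strata can have any codimension. On the open book, the overcoverage that remains in the transition decays at a Gaussian rate that no region with local power can improve. We also show that the usual refinements fail in the half-sticky case: the error in Wilks' theorem is in general of exact order $n^{-1/2}$, EL is not Bartlett correctable, and bootstrap calibration is inconsistent.
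\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
The Fr\'echet mean of a distribution on a metric space is the point that minimises expected squared distance. On a stratified space its sampling behaviour can differ sharply from that of a Euclidean mean, because the sample mean may stick to a singular stratum. The basic example is the open book, a union of $p$-dimensional half-spaces with a common boundary called the spine. Hotz et al.\ \cite{Hotz} showed that a mean on this space is non-sticky, sticky or half-sticky, with a different limit theorem in each case. Open books and their products describe the space of phylogenetic trees \cite{BHV} near any tree whose unresolved vertices have degree four.

Empirical likelihood (EL) \cite{Owen} gives confidence regions without an estimate of the asymptotic covariance. For a Euclidean mean, a Bartlett correction reduces the coverage error to $O(n^{-2})$ \cite{DHR}. Kurisu and Otsu \cite{KO} developed EL on manifolds, and Bharath, Le, Yan and Wood \cite{BLYW} developed it on the open book. Their Wilks' theorem \cite[Theorem 4.1]{BLYW} states that the EL statistic converges to $\chi^2_p$, to $\chi^2_{p-1}$, or to the equal mixture of the two, in the three regimes respectively. They also obtain coverage error $O(n^{-2})$ for bootstrap calibration at a fixed non-sticky or sticky distribution \cite[Theorem 5.1]{BLYW}.

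Two difficulties remain. First, a hypothesised point on the spine does not determine the limit law, since the regime depends on the unknown distribution. Second, the higher-order result excludes half-sticky distributions and gives no control near them. These are the distributions for which it is hardest to decide whether a mean tree is resolved.

On the spine, EL is a test of moment inequalities, for which there is a large first-order theory. Mixture limits for EL go back to El Barmi \cite{ElB}, and modified bootstraps are given by Canay \cite{Canay} and, for nonsmooth functionals, by Namkoong \cite{Nam}. The idea of taking the degrees of freedom to be the number of active constraints appears in \cite{Susko,AlM}. Cox and Shi \cite{CS} proved that, for a quadratic statistic, it gives a uniformly valid test with error $o(1)$. Their test is the first-order model for ours. Bugni \cite{Bugni} obtained error rates of order $n^{-1/2}$ for a modified bootstrap, and higher-order approximations for parametric tests of a fixed boundary value are studied in \cite{MT,EBBD}. We know of no earlier calibration under inequality constraints that is accurate to high order at each distribution and also uniformly valid to that order.

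\subsection{Contributions}
Our main result is Theorem \ref{thm:main}. For each integer $s\ge1$ we construct a region $\mathcal C^{(s)}$ from the EL statistic of \cite{BLYW} such that the Fr\'echet mean $x_0$ of $\mu$ satisfies
\[
\pr(x_0\in\mathcal C^{(s)})=1-\alpha+O(n^{-s/2})\ \text{ for each }\mu,\qquad
\inf_\mu\pr(x_0\in\mathcal C^{(s)})\ge1-\alpha-Cn^{-s/2}.
\]
Here $\mu$ ranges over a nonparametric class containing all three regimes, and the space is any finite product of open books. With $s=4$ this gives error $O(n^{-2})$ in every regime under a moment of order greater than six; Theorem 5.1 of \cite{BLYW} treats two regimes and assumes ten moments. Our smoothness assumption, a density bounded below on some ball, is stronger than the Cram\'er condition used there.

The main obstacle is that the distance from the half-sticky case, measured on the scale $n^{-1/2}$, enters every term of the Edgeworth expansion and cannot be estimated consistently. We therefore cancel the Edgeworth terms only where each constraint either binds or is absent. We then show that everywhere else they are smaller than the amount by which the limiting Gaussian test is conservative.

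Three further results on the open book complete the picture. Proposition \ref{prop:opt} shows that some coverage error in the transition is unavoidable, and that ours decays with the best possible exponent. Theorem \ref{thm:rate} gives the exact rate in the half-sticky Wilks' theorem and rules out Bartlett correction. Theorem \ref{thm:boot} shows that the bootstrap is inconsistent in the half-sticky case, so the $O(n^{-1})$ error stated in \cite[Remark 5.5]{BLYW} does not hold. Proofs are in the appendices.

\section{Empirical likelihood with inequality constraints on the Euclidean space}
\label{sec:euclid}
In this section we describe the Gaussian limit of EL under inequality constraints and state the Euclidean result on which the main theorem rests. We write $H_d$ and $f_d$ for the distribution function and density of $\chi^2_d$, with $H_0=1$ on $[0,\infty)$. The level $\alpha\in(0,1)$ is fixed, and $H_d(c_d)=1-\alpha$ for $d\ge1$.

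Let $E$ and $N$ be disjoint finite sets, and let $Y_1,\dots,Y_n$ be independent copies of $Y\in\R^{E\cup N}$. The EL statistic for the hypothesis
\begin{equation}\label{eq:null}
\E Y_E=0,\qquad \E Y_N\le0
\end{equation}
is
\begin{equation}\label{eq:EL}
W_n=-2\max\Big\{\sum_i\log(np_i):\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iY_{i,E}=0,\ \sum_ip_iY_{i,N}\le0\Big\}.
\end{equation}
If $W_n<\infty$ the optimal weights are unique, and we call $\hat I=\{j:\sum_ip_iY_{ij}=0\}$ the \emph{active set}. Throughout, $I$, $J$ and $K$ denote subsets of $E\cup N$ that contain $E$.

Fix $K$ and a positive definite matrix $\Sigma$ indexed by $K$. For $z\in\R^K$ and $I\subseteq K$, let $\lambda^I(z)$ be $\Sigma_{II}^{-1}z_I$ extended by zeros, and put
\[
r^I(z)=z-\Sigma\lambda^I(z),\qquad w^I(z)=\lambda^I(z)^\top\Sigma\lambda^I(z).
\]
For $I\subseteq J\subseteq K$ define the convex cones
\begin{align*}
\Lambda_J&=\{\lambda:\lambda_j\ge0\text{ for }j\in J\setminus E,\ \lambda_j=0\text{ for }j\notin J\},\\
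R^J_I&=\{z:\lambda^I_j(z)\ge0\text{ for }j\in I\setminus E,\ r^I_j(z)<0\text{ for }j\in J\setminus I\}.
\end{align*}
The optimality conditions for maximising $\lambda^\top z-\lambda^\top\Sigma\lambda/2$ over $\Lambda_J$ show that, for each $J$, the sets $R^J_I$ partition $\R^K$. When $z\in R^K_I$ we write $I(z)=I$ and $w(z)=w^I(z)$. Let
\[
\varphi^J_I=1_{R^J_I}\,1\{w^I>c_{|I|}\}\quad(I\ne\emptyset),\qquad \varphi^J_\emptyset=\alpha1_{R^J_\emptyset},
\]
and, for $Z\sim N(h,\Sigma)$,
\[
\pi^J=\sum_{I\subseteq J}\E\varphi^J_I(Z),\qquad \Delta(h,\Sigma)=\alpha-\pi^K.
\]
Thus $\pi^J$ is the rejection probability of the Gaussian test that uses the constraints in $J$ and counts the active ones as degrees of freedom. Part (i) of the next lemma is classical, and the inequality $\Delta\ge0$ is due to \cite{AlM,CS}. We need the size of $\Delta$.

\begin{lemma}\label{lem:gauss}
Suppose $h_E=0$ and $h\le0$. There is a constant $C$, depending only on $\alpha$, $|K|$ and upper and lower bounds for the eigenvalues of $\Sigma$, such that:
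\begin{enumerate}
\item[(i)] if $h_I=0$, then $w^I(Z)$ is $\chi^2_{|I|}$ conditionally on $Z\in R^J_I$;
\item[(ii)] $C^{-1}\Delta(h,\Sigma)\le\sum_I\min(1,\|h_I\|)\,\pr\{I(Z)=I\}\le C\Delta(h,\Sigma)$;
\item[(iii)] $\pr\{j\in I(Z)\}\le C\exp(-h_j^2/C)$ for each $j\in K$.
\end{enumerate}
\end{lemma}

We now define the calibration. For a multi-index $\nu$ let $\kappa_\nu=\E(Y-\E Y)^\nu$. Say that a function of these moments has \emph{weight $j$} if it is a finite sum of terms
\[
g(\Sigma)\,\kappa_{\nu_1}\cdots\kappa_{\nu_k},\qquad k\ge0,\quad|\nu_i|\ge3,\quad\sum_i(|\nu_i|-2)\le j,
\]
where $g$ is a smooth function of the positive definite covariance matrix. Let $\hat\kappa_I$ denote the central sample moments of $Y_{1,I},\dots,Y_{n,I}$. Given functions $a^I_j$ of weight $j$, put
\begin{equation}\label{eq:crit}
\hat c_I=c_{|I|}+\sum_{j=1}^{s-1}n^{-j/2}a^I_j(\hat\kappa_I),\qquad I\ne\emptyset,
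\end{equation}
omitting the sum if the sample covariance matrix is singular. The \emph{calibrated test} rejects if $W_n=\infty$, or if $\hat I\ne\emptyset$ and $W_n>\hat c_{\hat I}$. If $\hat I=\emptyset$, which requires $E=\emptyset$, it rejects with probability $\alpha$.

Its first-order behaviour needs only second moments. The following statement is essentially known \cite{ElB,Canay}; we include a short proof in the form that we use.

\begin{proposition}\label{prop:first}
Let the law of $Y$ depend on $n$, with $\|Y-\E Y\|^2$ uniformly integrable. Suppose that $\Cov(Y_K)\to\Sigma$ positive definite, that $\sqrt n\,\E Y_K\to h\in\R^K$, and that the other coordinates of $\sqrt n\,\E Y$ tend to $-\infty$. Then $(\sqrt n\,\bar Y_K,\hat I,W_n)$ converges in distribution to $(Z,I(Z),w(Z))$, and $\hat c_I\to c_{|I|}$ in probability for every nonempty $I\subseteq K$.
\end{proposition}

For the higher-order result we assume \eqref{eq:null} and the following conditions, for some $K$ and some $\eta>0$.
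\begin{enumerate}
\item[(A1)] $\E\|Y\|^q\le1/\eta$.
\item[(A2)] The coordinates of $\E Y$ outside $K$ are at most $-\eta$.
\item[(A3)] The law of $Y_K$ dominates $\eta$ times Lebesgue measure on some ball of radius $\eta$.
\end{enumerate}

\begin{theorem}\label{thm:euclid}
There are functions $a^I_j$ of weight $j$, depending only on $\alpha$, $E$, $I$ and $j$, with the following property. Let $s\ge1$ be an integer, $q>s+2$ and $\eta>0$. Uniformly over laws satisfying \eqref{eq:null} and (A1)--(A3), the calibrated test rejects with probability
\[
\alpha-\{1+O(n^{-1/3})\}\,\Delta\big(\sqrt n\,\E Y_K,\Cov(Y_K)\big)+O(n^{-s/2}).
\]
\end{theorem}

The functions $a^I_j$ solve the triangular linear systems \eqref{eq:tri}. This is a version, with one unknown for each active set, of Hall's inversion of an Edgeworth expansion \cite{Hall}.

\section{The open book and its products}
\subsection{Background}
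A spider is a union of at least three half-lines, called legs, joined at a common vertex. We work on
\[
M=\R^{p-m}\times\mathcal S_1\times\dots\times\mathcal S_m,\qquad 1\le m\le p,
\]
where the $\mathcal S_a$ are spiders and squared distances add across factors. For $m=1$ this is the $p$-dimensional open book, with one page for each leg. In general $M$ is a product of open books. A stratum is specified by choosing, in each spider, either the vertex or an open leg, so strata of every codimension from $0$ to $m$ occur.

For $y\in M$, let $|y_a|$ be the distance of its component in $\mathcal S_a$ from the vertex. The folding map for leg $k$ of $\mathcal S_a$ is
\[
F_{a,k}(y)=\begin{cases}|y_a|&\text{if $y_a$ lies on leg $k$},\\-|y_a|&\text{otherwise.}\end{cases}
\]

\subsection{The Fr\'echet mean as a system of moment constraints}
Let $X$ have law $\mu$ with a finite second moment. Its Fr\'echet mean $x_0$ is unique and is found factor by factor. To $x\in M$ we attach a random vector $Y=Y(X;x)$ with the following coordinates.
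\begin{itemize}
\item The set $E$ indexes the $p-m$ Euclidean coordinates of $X$ minus those of $x$, together with $F_{a,k}(X)-|x_a|$ for each $a$ such that $x_a$ lies in an open leg $k$.
\item The set $N$ indexes the variables $F_{a,k}(X)$, for all legs $k$ and each $a$ such that $x_a$ is the vertex.
\end{itemize}
Then $x=x_0$ if and only if \eqref{eq:null} holds \cite{Hotz}. Note that $|E|$ is the dimension of the stratum containing $x$.

Let $v_{a,k}=\E\max\{F_{a,k}(X),0\}$. For $k\ne k'$,
\begin{equation}\label{eq:legs}
\E F_{a,k}(X)+\E F_{a,k'}(X)=-2\sum_{l\ne k,k'}v_{a,l}.
\end{equation}
We always assume that $\mu$ charges at least three open legs of each spider. At most one inequality per spider can then bind. On the open book, $x_0$ is \emph{non-sticky} if it is off the spine. If it is on the spine, it is \emph{half-sticky} when an inequality binds and \emph{sticky} otherwise.

At $x=x_0$, let $K$ consist of $E$ and, for each $a$ such that $x_a$ is the vertex, one index $(a,k)$ maximising $\E F_{a,k}(X)$. Then $|K|=p$. When $M$ is an open book and $x_0$ is on the spine, we write $Y_K=(U,V)$ with $U=Y_E\in\R^{p-1}$. If $\Cov(Y_K)$ is positive definite, we put $U_0=\Cov(U)^{-1/2}U$ and
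\begin{equation}\label{eq:resid}
V-\E V=\sigma(V_0+\beta^\top U_0),\qquad\gamma=\E V_0^3,
\end{equation}
where $\sigma>0$ and $V_0$ has unit variance and is uncorrelated with $U_0$. Thus $\gamma$ is the skewness of the folded coordinate after regression on the spine coordinates.

\section{Intrinsic empirical likelihood on the open book and its products}
\subsection{The confidence region}
Given a sample $X_1,\dots,X_n$ from $\mu$, let $W_n(x)$ be the statistic \eqref{eq:EL} for the vectors $Y(X_i;x)$. It maximises the likelihood over the reweightings of the sample whose Fr\'echet mean is $x$. On the open book it is the statistic $-2\log\mathcal R_n(x)$ of \cite{BLYW}. With the functions $a^I_j$ of Theorem \ref{thm:euclid}, define
\[
\mathcal C^{(s)}=\{x\in M:\text{the calibrated test at $x$ does not reject}\}.
\]
Central moments do not change as $x$ moves within a stratum, so only finitely many critical values are needed. Randomisation can occur only at the cone point of a product of spiders. In particular it never occurs on an open book with $p\ge2$. Section \ref{sec:spider} removes it for $p=1$.

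\subsection{Asymptotic results}
Suppose first that $\mu$ has only second moments and that the binding coordinates of $Y$ have a positive definite covariance matrix. By Proposition \ref{prop:first} and Lemma \ref{lem:gauss}(i), $W_n(x_0)$ is asymptotically $\chi^2_d$ given $|\hat I|=d$, and the coverage of $\mathcal C^{(s)}$ tends to $1-\alpha$. On the open book, averaging over $|\hat I|$ gives the three limits of \cite[Theorem 4.1]{BLYW}.

For the main result, let $\mathcal P(q,\eta)$ be the class of laws $\mu$ on $M$ such that:
\begin{enumerate}
\item[(P1)] $\E\,d(x_0,X)^q\le1/\eta$;
\item[(P2)] in each spider, $v_{a,k}\ge\eta$ for at least three legs $k$;
\item[(P3)] $\mu$ dominates $\eta$ times Lebesgue measure on some ball of radius $\eta$ contained in a $p$-dimensional stratum.
\end{enumerate}
These conditions allow $\mu$ to be arbitrarily close to a change of regime.

\begin{theorem}[Wilks' theorem to every order]\label{thm:main}
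Let $s\ge1$ be an integer, $q>s+2$ and $\eta>0$. Put $h=\sqrt n\,\E Y_K$ and $\Delta_n(\mu)=\Delta(h,\Cov(Y_K))$. Uniformly in $\mu\in\mathcal P(q,\eta)$,
\begin{equation}\label{eq:main}
\pr(x_0\in\mathcal C^{(s)})=1-\alpha+\{1+O(n^{-1/3})\}\Delta_n(\mu)+O(n^{-s/2}),
\end{equation}
and, for a constant $C=C(M,\alpha,s,q,\eta)$,
\begin{equation}\label{eq:Delta}
0\le\Delta_n(\mu)\le C\sum_{j\in K}\min(1,|h_j|)\exp(-h_j^2/C).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] for every $\mu\in\mathcal P(q,\eta)$, whichever stratum contains $x_0$ and whichever constraints bind,
\[
\pr(x_0\in\mathcal C^{(s)})=1-\alpha+O(n^{-s/2});
\]
\item[(ii)] for every $n$,
\[
\inf_{\mu\in\mathcal P(q,\eta)}\pr(x_0\in\mathcal C^{(s)})\ge1-\alpha-Cn^{-s/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In a complete CAT(0) space, convexity and the first variation formula show that $x$ is the Fr\'echet mean of a measure exactly when the apex of the tangent cone is the Fr\'echet mean of its image under $\log_x$. In tree space, the tangent cone at a tree whose unresolved vertices all have degree four is of the form $M$, with one 3-spider for each such vertex; see \cite{BHV,LNH}. Theorem \ref{thm:main} therefore applies to the EL test of such a tree, provided the law of $\log_xX$ lies in $\mathcal P(q,\eta)$. Vertices of higher degree are not covered.
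\end{remark}

One might hope to remove $\Delta_n$ from \eqref{eq:main}. This is not possible without losing all local power. Let $\mu$ be a half-sticky law on the open book, with bounded support and with $\Cov(Y_K)$ positive definite. For $t\in\R$ and large $n$, let $\mu_{n,t}$ have density $1+tn^{-1/2}V_0$ with respect to $\mu$. Under $\mu_{n,t}$ we have $\E U=0$ and $\E V=\sigma tn^{-1/2}$. Its Fr\'echet mean is therefore $x_0$ if $t\le0$, and lies at distance $\sigma tn^{-1/2}$ from $x_0$ if $t>0$.

\begin{proposition}[Optimality in the transition]\label{prop:opt}
Let $\mathcal D_n$ be any regions, possibly randomised, such that $\pi(t)=\lim_n\pr_{\mu_{n,t}}(x_0\notin\mathcal D_n)$ exists for all $t$. Then either $\pi(t)=\alpha$ for all $t\in\R$, or
\[
\limsup_{t\to-\infty}t^{-2}\log|\pi(t)-\alpha|\ge-\tfrac12.
\]
For $\mathcal C^{(s)}$ equality holds, and $\pi(t)\to1$ as $t\to\infty$.
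\end{proposition}

The next result shows that a correction is needed already at order $n^{-1/2}$, and computes it.

\begin{theorem}[Rate in the half-sticky Wilks' theorem]\label{thm:rate}
Let $M$ be an open book and let $\mu\in\mathcal P(q,\eta)$ be half-sticky, with $q>4$.
\begin{enumerate}
\item[(i)] Uniformly for $c$ in compact subsets of $(0,\infty)$,
\[
\pr\{W_n(x_0)\le c\}=\tfrac12\{H_{p-1}(c)+H_p(c)\}+\frac{\gamma f_{p+1}(c)}{3\sqrt{2\pi n}}+O(n^{-1}).
\]
\item[(ii)] If $\gamma\ne0$, there are no constants $b_n>0$ such that $\pr\{W_n(x_0)/b_n\le c\}=\frac12\{H_{p-1}(c)+H_p(c)\}+o(n^{-1/2})$ for all $c>0$.
\item[(iii)] The first corrections in \eqref{eq:crit} are $a^E_1=0$ and, when an inequality is active,
\[
a^K_1=-\frac{\gamma\{1-\alpha-H_{p+1}(c_p)\}}{3\sqrt{2\pi}\,f_p(c_p)}.
\]
\end{enumerate}
\end{theorem}

\section{Bootstrap calibration}
The bootstrap region $\mathcal C^b$ of \cite{BLYW} consists of the points $x$ at which $W_n(x)$ does not exceed the conditional $(1-\alpha)$-quantile of $W_n^*(\bar x_n)$. Here $\bar x_n$ is the sample Fr\'echet mean and $W_n^*$ is computed from a resample of size $n$. Failure of the bootstrap at a boundary is well known in other problems \cite{And00,DW}. The following theorem quantifies it for $\mathcal C^b$.

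Let $(G',G_p)$ be standard normal on $\R^{p-1}\times\R$. For $t>0$ put $c^*(t)=c_p$. For $t\le0$ let $c^*(t)$ be the $(1-\alpha)$-quantile of $\|G'\|^2+(G_p+t)_+^2$.

\begin{theorem}\label{thm:boot}
Let $\mu$ be a half-sticky law on the open book, with a finite second moment and with $\Cov(Y_K)$ positive definite. With $\beta$ as in \eqref{eq:resid},
\[
\pr(x_0\notin\mathcal C^b)\to\pr\big\{\|G'\|^2+(G_p)_+^2>c^*(G_p+\beta^\top G')\big\}.
\]
For $p=1$ the limit is $\alpha/2$. For $p=2$ it tends to $\{2\alpha+2-H_1(c_2)-H_2(c_1)\}/4$ as $|\beta|\to\infty$.
\end{theorem}

\begin{remark}
At $\alpha=0.05$ the last expression is about $0.065$. Large values of $\beta$ arise when the spine coordinate is $V$ plus a small independent normal error. The bootstrap region can therefore undercover in the limit, even for laws with densities and moments of all orders.
\end{remark}

\section{Illustration on the 3-spider}
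\label{sec:spider}
On a spider, randomisation can be avoided. Let $\alpha<1/2$ and let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$. At the vertex, never reject when $\hat I=\emptyset$, and replace $c_1$ by $z_\alpha^2$. The Gaussian test then has $\Delta=\alpha-\Phi(h/\sigma-z_\alpha)\ge\min(1,|h|)/C$. This implies \eqref{eq:slack}, which is the only lower bound on $\Delta$ used in the proof of Theorem \ref{thm:euclid}. So \eqref{eq:main} holds with this $\Delta$. The region is uniformly valid to order $n^{-s/2}$, and exact to that order unless the mean is sticky, in which case the coverage tends to one. By Theorem \ref{thm:rate}(i), its critical value for $s=2$ is $z_\alpha^2-\hat\gamma z_\alpha/(3\sqrt n)$.

For example, give each of three legs probability $1/3$, with exponential distances of means $2$, $1$ and $1$. Folding onto the first leg gives $\E V=0$, $\E V^2=4$ and $\E V^3=12$, so the mean is half-sticky and $\gamma=3/2$. At nominal level $0.95$ the theorems give the following coverage probabilities.
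\begin{center}
\begin{tabular}{l|l}
Calibration&Coverage\\\hline
Bootstrap&$0.975+o(1)$\\
Half-sticky limit law, cut-off $2.706$&$0.95+0.0257\ldots\times n^{-1/2}+O(n^{-1})$\\
$s=2$, cut-off $2.706-0.548\,\hat\gamma n^{-1/2}$&$0.95+O(n^{-1})$\\
$s=4$&$0.95+O(n^{-2})$
\end{tabular}
\end{center}

\appendix
\section{Definitions and properties}
We write $\eps=n^{-1/2}$, $\zeta_i=\eps(Y_i-\E Y)$, $S=\sum_i\zeta_i$ and $S_\nu=\sum_i\zeta_i^\nu$. Constants $C$ may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$.

\subsection{Duality}
\label{sec:dual}
Fix $K$ and let $\xi_i=\eps Y_{i,K}$ and $Z_n=\sum_i\xi_i$. Define the concave function $L(\lambda)=\sum_i\log(1+\lambda^\top\xi_i)$, with value $-\infty$ outside its natural domain. For $J\subseteq K$, the \emph{$J$-problem} is \eqref{eq:EL} with only the constraints in $J$, and the \emph{$J$-test} is its calibrated test.

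Suppose that $\lambda$ maximises $L$ on $\Lambda_J$, and put $p_i=1/\{n(1+\lambda^\top\xi_i)\}$. The first-order conditions give $\sum_ip_i=1-\lambda^\top\nabla L(\lambda)/n=1$, and show that $\sum_ip_iY_{i,K}=\eps\nabla L(\lambda)$ satisfies the constraints in $J$. For any feasible $p'$, Jensen's inequality gives
\[
\sum_i\log(np_i')+L(\lambda)\le n\log\sum_ip_i'(1+\lambda^\top\xi_i)\le0.
\]
Hence $(p_i)$ solves the $J$-problem, whose statistic is $2L(\lambda)$.

Assume that $L$ has a unique maximiser on every closed convex cone, and let $\lambda^I_n$ be its maximiser on the coordinate subspace $\R^I$. Then the $J$-problem has active set $I$ if and only if
\begin{equation}\label{eq:KKT}
\lambda^I_{n,j}\ge0\quad(j\in I\setminus E),\qquad\partial_jL(\lambda^I_n)<0\quad(j\in J\setminus I),
\end{equation}
and in that case its statistic is $W^I_n=2L(\lambda^I_n)$.

Suppose $\max_i|\lambda^\top\xi_i|\le1/2$. For any matrix $\Sigma$ we can write $\nabla L(\lambda)=Z_n-\Sigma\lambda+\varrho(\lambda)$, where
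\begin{equation}\label{eq:grad}
\varrho(\lambda)=\Big(\Sigma-\sum_i\xi_i\xi_i^\top\Big)\lambda+\sum_{l\ge2}(-1)^l\sum_i\xi_i(\lambda^\top\xi_i)^l.
\end{equation}
If moreover $\lambda$ maximises $L$ on $\Lambda_K$, then for $j\notin K$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:drop}
\sqrt n\,\Big|\sum_ip_iY_{ij}-(\E Y)_j\Big|=\Big|\sum_i\frac{\zeta_{ij}}{1+\lambda^\top\xi_i}\Big|
\le|S_j|+2\|\lambda\|\Big(\sum_i\zeta_{ij}^2\sum_i\|\xi_i\|^2\Big)^{1/2}.
\end{equation}

\subsection{Expandable statistics}
\label{sec:exp}
Assume (A1). The definitions below apply equally to any subvector of $Y$, and all bounds are uniform in its law. Reducing $q$ if necessary, we take $s+2<q<s+3$ and set
\[
\delta=\frac{q-s-2}{2q+2},\qquad\omega=n^{1-q/2+q\delta}=n^{-s/2-\delta}.
\]
Note that $\delta<1/8$ and $q\delta<1/2$. By Markov's inequality, $\max_i\|\zeta_i\|\le n^{-\delta}$ with probability $1-O(\omega)$. Let $\pr'$ and $\E'$ refer to the law conditioned on this event. Under $\pr'$ the $\zeta_i$ are still i.i.d., and Markov's inequality also gives
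\begin{equation}\label{eq:mom}
n\E'\zeta_1^\nu=\eps^{|\nu|-2}\kappa_\nu+O(\omega)\quad(1\le|\nu|\le s+2),\qquad n\E'\|\zeta_1\|^q=O(\omega).
\end{equation}

We call $\eps$, the differences $S_\nu-\kappa_\nu$ with $|\nu|=2$, and the sums $S_\nu$ with $|\nu|\ge3$ the \emph{small variables}. Let $\Omega$ be the event
\[
\max_i\|\zeta_i\|\le n^{-\delta},\qquad\|S\|\le\log n,\qquad|S_\nu-\kappa_\nu|\le n^{-\delta}\log n\quad(|\nu|=2).
\]
Under $\pr'$, both $S$ and $n^\delta(S_\nu-\kappa_\nu)$, $|\nu|=2$, have bounded mean and variance and have summands of size $O(n^{-\delta})$. By Bernstein's inequality, $\pr'(\Omega^c)$ is negligible and these variables are bounded in every $L^k(\pr')$. Also $|S_\nu|\le n^{-\delta(|\nu|-2)}\sum_i\|\zeta_i\|^2$ for $|\nu|\ge3$. Hence each small variable is $O(n^{-\delta})$ in every $L^k(\pr')$, and is $O(n^{-\delta}\log n)$ on $\Omega$.

Now suppose that $h=\sqrt n\,\E Y$ satisfies $\max_j|h_j|\le\log^2n$, and that $\Sigma=\Cov(Y)$ has eigenvalues bounded below. A random variable $T$, defined on $\Omega$ for large $n$, is \emph{expandable with leading term $T_0$} if for every $A$ there is a polynomial in $S$, $h$ and finitely many small variables such that:
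\begin{itemize}
\item its coefficients are smooth functions of $\Sigma$ and do not otherwise depend on $n$ or on the law;
\item it differs from $T$ by $O(n^{-A})$ on $\Omega$;
\item it reduces to $T_0$ when the small variables are set to zero.
\end{itemize}
Sums and products of expandable variables are expandable. By Taylor's theorem, so is a smooth function of an expandable vector whose leading term depends only on $\Sigma$.

The identity
\begin{equation}\label{eq:khat}
\eps^{|\nu|-2}\hat\kappa_\nu=\sum_i(\zeta_i-\eps^2S)^\nu
\end{equation}
shows that the left side is expandable, with leading term $\kappa_\nu$ if $|\nu|=2$ and $0$ if $|\nu|\ge3$. By the definition of weight, $\hat c_I$ is expandable with leading term $c_{|I|}$.

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:gauss}}
The empty set contributes zero to both sides of (ii), and (i) is trivial for it. Fix $I\ne\emptyset$ and let $d=|I|$. The Gaussian vectors $\lambda=\lambda^I(Z)$ and $r^I(Z)$ are uncorrelated, hence independent. Given $Z\in R^J_I$, the vector $\lambda$ therefore has density proportional to
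\begin{equation}\label{eq:dens}
\exp(h^\top\lambda-\lambda^\top\Sigma\lambda/2),\qquad\lambda\in\Lambda_I.
\end{equation}
Write $\lambda=\rho u$ with $\rho>0$ and $u^\top\Sigma u=1$, so that $w^I(Z)=\rho^2$. Given $u$, the density of $\rho$ is proportional to $\rho^{d-1}e^{-\rho^2/2-b\rho}$, where $b=-h^\top u\ge0$. This proves (i).

Let $\alpha(b)$ be the probability that $\rho^2>c_d$ under this density. Then $\alpha(0)=\alpha$ and $\alpha'(b)=-\Cov(\rho,1\{\rho^2>c_d\})<0$. So $\alpha-\alpha(b)$ lies between two positive multiples of $\min(1,b)$. For (ii) it suffices to show that, under \eqref{eq:dens}, $\E\min(1,b)$ lies between two positive multiples of $\min(1,\|h_I\|)$.

The upper bound follows from $b\le C\|h_I\|$. For the lower bound assume $h_I\ne0$, choose $j\in I\setminus E$ with $|h_j|$ largest, and put $\tau=1/\max(1,|h_j|)$. Since $b\ge0$, the variable $\rho^2$ is stochastically smaller than $\chi^2_d$, so $\rho\le C$ with probability at least $1/2$. On this set, adding $\tau$ to $\lambda_j$ preserves $\Lambda_I$ and changes \eqref{eq:dens} by a bounded factor. Hence, with a larger $C$, the event $\{\lambda_j\ge\tau,\rho\le C\}$ has probability at least $1/C$. On it, $b\ge|h_j|\lambda_j/\rho\ge\min(1,|h_j|)/C$.

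For (iii), let $\lambda=\lambda^{I(Z)}(Z)$. Then $\lambda^\top\Sigma\lambda=\lambda^\top Z\le\lambda^\top(Z-h)$, so $\|\lambda\|\le C\|Z-h\|$. If $j\in I(Z)$, then $Z_j=(\Sigma\lambda)_j$, and thus $|h_j|\le C\|Z-h\|$. A Gaussian tail bound finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:first}}
Uniform integrability gives $Z_n\to Z$ in distribution, $\max_i\|\zeta_i\|\to0$ and $\sum_i\xi_i\xi_i^\top\to\Sigma$ in probability, and $\|S\|+\sum_i\|\zeta_i\|^2=O_p(1)$. Thus $\varrho$ in \eqref{eq:grad} and its derivative tend to zero in probability, uniformly on bounded sets. By concavity, the maximisers in Section \ref{sec:dual} exist and are unique with probability tending to one, and are $O_p(1)$. It follows that
\[
(\lambda^I_n,\nabla L(\lambda^I_n),W^I_n)=(\lambda^I(Z_n),r^I(Z_n),w^I(Z_n))+o_p(1).
\]
The boundaries of the $R^K_I$ are null sets, so \eqref{eq:KKT} gives the stated limit for the $K$-problem. The right side of \eqref{eq:drop} is $O_p(1)$. Hence, with probability tending to one, the solution of the $K$-problem satisfies all other constraints strictly and solves the full problem. Finally, on the coordinates in $K$, \eqref{eq:khat} tends in probability to the corresponding entry of $\Sigma$ if $|\nu|=2$ and to $0$ if $|\nu|\ge3$. So $\hat c_I\to c_{|I|}$. \qed

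\subsection{An Edgeworth expansion}
Expansions for polynomials in sums under few moments go back to Chibisov \cite{Chi}. We need one that is uniform in the law and in $h$, and so give a proof. The device in Step 2, splitting off a smooth component and integrating by parts, is used for sums by Bally and Caramellino \cite{BC}. Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

\begin{lemma}\label{lem:edge}
Let $Y=Y_K$ satisfy (A1) and (A3), with $K\neq\emptyset$, $q>s+2$ and $\max_j|h_j|\le\log^2n$. Let $T\in\R^K$ be expandable with leading term $S+h$. There are polynomials $P_j(z,h)$, with coefficients of weight $j$, such that
\[
\pr(\Omega,\,T\in B)=\int_B\phi_\Sigma(z-h)\Big\{1+\sum_{j=1}^s\eps^jP_j(z,h)\Big\}\dd z+O(\eps^s),
\]
uniformly in the law and in convex Borel sets $B$.
\end{lemma}

\begin{proof}
Conditions (A1) and (A3) bound the eigenvalues of $\Sigma$ above and below, and confine the ball in (A3) to a bounded set. Write $T=h+S+Q+O(n^{-s})$ on $\Omega$, where $Q$ is a polynomial each of whose monomials contains a small variable. Put $\tilde T=S+Q$.

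\emph{Step 1: frequencies $\|t\|\le n^{\delta/2}$.} Replace $e^{\ii t^\top Q}$ by its Taylor polynomial of degree $k-1$. This changes $\E'e^{\ii t^\top\tilde T}$ by at most $\|t\|^k\E'\|Q\|^k=O(n^{-\delta k/2}\log^Cn)$. For a large fixed $k$, the integral of this error over the range of $t$ is $O(\omega)$.

What remains is a finite combination of terms $\E'(e^{\ii t^\top S}S_{\nu_1}\cdots S_{\nu_l})$ with $|\nu_a|\ge1$. The coefficients are polynomial in $(t,h,\eps)$ and smooth in $\Sigma$. Put
\[
u_0=n(\E'e^{\ii t^\top\zeta_1}-1),\qquad u_\nu=n\E'(\zeta_1^\nu e^{\ii t^\top\zeta_1})\quad(\nu\ne0).
\]
Grouping the factors that involve the same observation gives
\begin{equation}\label{eq:part}
\E'(e^{\ii t^\top S}S_{\nu_1}\cdots S_{\nu_l})=\sum_\Pi(1+\eps^2u_0)^{n-|\Pi|}\prod_{0\le i<|\Pi|}(1-i\eps^2)\prod_{b\in\Pi}u_{\nu(b)},
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\dots,l\}$ and $\nu(b)=\sum_{a\in b}\nu_a$. Taylor's theorem and \eqref{eq:mom} give, for every $\nu$ including $0$,
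\begin{equation}\label{eq:u}
u_\nu=\sum_{\nu':\,2\le|\nu+\nu'|\le s+2}\frac{(\ii t)^{\nu'}}{\nu'!}\,\eps^{|\nu+\nu'|-2}\kappa_{\nu+\nu'}+O\{\omega(1+\|t\|)^q\}.
\end{equation}
Indeed, for $|\nu|\le s+2$ the Taylor remainder is at most $C\|t\|^{q-|\nu|}n\E'\|\zeta_1\|^q$, and for $|\nu|>s+2$ we have $|u_\nu|\le n\E'\|\zeta_1\|^q$.

On the present range, $\eps\|t\|^3$ and $\omega\|t\|^q$ tend to zero uniformly. So $(n-|\Pi|)\log(1+\eps^2u_0)=-t^\top\Sigma t/2+o(1)$ uniformly, and we may expand the logarithm and then the exponential of the $o(1)$ term. Since $\eps^{s+1}\le\omega$, the combination of the terms \eqref{eq:part} equals
\[
e^{-t^\top\Sigma t/2}\Big[\sum_{j=0}^s\eps^j\tilde P_j(t,h)+O\{\omega(1+\|t\|+\|h\|)^C\}\Big]
\]
for certain polynomials $\tilde P_j$. Each $\kappa_\nu$ in \eqref{eq:u} carries the factor $\eps^{|\nu|-2}$, so the coefficients of $\tilde P_j$ have weight $j$. If $h$ and the centred law are held fixed, then $\tilde T$ converges in law to $N(0,\Sigma)$. Hence $\tilde P_0=1$.

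\emph{Step 2: frequencies $\|t\|>n^{\delta/2}$.} For large $n$, the law of $Y_i-\E Y$ under $\pr'$ is a mixture that gives a fixed weight $\theta>0$ to a density $g^2$. Here $g$ is a translate of a fixed real smooth function of compact support. Condition on the set $\mathcal G$ of observations drawn from $g^2$ and on the values of all the others. Outside a negligible event, $|\mathcal G|\ge\theta n/2$.

The remaining variables $(y_i)_{i\in\mathcal G}$ have density $\Gamma^2$, where $\Gamma=\prod_{i\in\mathcal G}g(y_i)$. Let $v=t/\|t\|$ and $D=\eps\sum_{i\in\mathcal G}v^\top\nabla_{y_i}$. By Plancherel's theorem,
\[
\|D^k\Gamma\|_2^2=\E\Big(\eps\sum_{i\in\mathcal G}v^\top\vartheta_i\Big)^{2k},
\]
where the $\vartheta_i$ are independent with density proportional to $|\hat g|^2$. They are symmetric and have all moments, so the right side is at most $C_k$. The Leibniz rule and the Cauchy--Schwarz inequality then give $\|D^k(\Gamma^2)\|_1\le C_k$.

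We have $DS=(|\mathcal G|/n)v$. Since $\zeta_i=O(\eps)$ for $i\in\mathcal G$, we also have $D^kS_\nu=O(\eps^{k+|\nu|-2})=O(\eps)$ for $k\ge1$ and $|\nu|\ge2$. Let $\chi\in[0,1]$ be a fixed smooth compactly supported function of $S/\log n$ and of $n^\delta(S_\nu-\kappa_\nu)/\log n$, $|\nu|=2$, that equals one on $\Omega$. Then $D^k\chi=O(1)$. On the support of $\chi$ we have $D^kQ=O(n^{-\delta}\log^Cn)$, so that for large $n$
\[
D(v^\top\tilde T)\ge\theta/4,\qquad D^k(v^\top\tilde T)=O(1)\quad(k\ge1).
\]
Integrating by parts $k$ times along $D$ gives $|\int e^{\ii t^\top\tilde T}\chi\Gamma^2|\le C_k\|t\|^{-k}$. Also $\E'(1-\chi)$ is negligible. Hence $\E'e^{\ii t^\top\tilde T}$ is negligible, uniformly for $\|t\|>n^{\delta/2}$.

\emph{Step 3: inversion.} Define $P_j$ so that $z\mapsto\phi_\Sigma(z)P_j(z+h,h)$ has Fourier transform $e^{-t^\top\Sigma t/2}\tilde P_j(t,h)$. Let $\Xi$ be an independent standard normal vector. By Steps 1 and 2 and Fourier inversion, the $\pr'$-density of $h+\tilde T+n^{-s}\Xi$ differs from the integrand in the lemma by $O(\omega\log^Cn)$, uniformly in $z$. Both have negligible mass outside $\|z-h\|\le3\log n$. Their $L^1$ distance is therefore $O(\omega\log^Cn)=O(\eps^s)$.

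Outside a negligible event, $T$ lies within $Cn^{-s}\log n$ of $h+\tilde T+n^{-s}\Xi$. The $\rho$-neighbourhood of the boundary of a convex set has Gaussian measure $O(\rho)$, uniformly in the set \cite[Corollary 3.2]{BR}. The integrand is at most $2\phi_\Sigma(z-h)$ on the ball above, so replacing $h+\tilde T+n^{-s}\Xi$ by $T$ costs $O(\eps^s)$. Passing from $\pr'$ to $\pr$ costs $O(\omega)$.
\end{proof}

We will use the following consequence. Suppose $\psi$ is a signed sum of boundedly many indicators of convex sets, with bounded coefficients, and $0\le\psi\le1_B$ for a Borel set $B$. Splitting the integral at $\|z-h\|=\log n$ gives
\begin{equation}\label{eq:rel}
\E\{\psi(T)1_\Omega\}=\E\psi(Z)+O(\eps\log^Cn)\,\pr(Z\in B)+O(\eps^s).
\end{equation}

\subsection{Proof of Theorem \ref{thm:euclid}}
In this proof, $K_0$ denotes the set called $K$ in the theorem, and
\[
K=\{j:\sqrt n\,|(\E Y)_j|\le\log^2n\},\qquad h=\sqrt n\,\E Y_K,\qquad\Sigma=\Cov(Y_K).
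\]
We may take $n$ large. Then $K\subseteq K_0$ by (A2), and $Y_K$ satisfies (A3) with a smaller constant. In Steps 1--3, the $a^I_j$ are arbitrary functions of weight $j$.

\emph{Step 1: the multipliers.} Work on the event $\Omega$ for $Y_K$, so that $Z_n=S+h=O(\log^2n)$. On the ball $\|\lambda\|\le\log^3n$, the function $\varrho$ in \eqref{eq:grad} vanishes at zero and has Lipschitz constant $O(n^{-\delta}\log^3n)$. On this ball, therefore, $L$ is strictly concave and
\begin{equation}\label{eq:conc}
L(\lambda)\le\lambda^\top(S+h)-\|\lambda\|^2/C.
\end{equation}
In particular $L<0$ on the boundary of the ball. So $L$ has a unique maximiser on every closed convex cone, and Section \ref{sec:dual} applies.

The vector $\lambda^I_n$ is the fixed point of $\lambda\mapsto\lambda^I\{S+h+\varrho(\lambda)\}$, a contraction with constant $O(n^{-\delta}\log^3n)$. For any $A$, a fixed number of iterations from zero, with the series \eqref{eq:grad} cut off after a fixed number of terms, gives $\lambda^I_n$ to within $O(n^{-A})$. Since $\xi_i=\zeta_i+\eps^2h$, every term of \eqref{eq:grad} is a polynomial in $\lambda$, $S$, $h$ and the small variables that vanishes when the small variables do. Hence $\lambda^I_n$, $\nabla L(\lambda^I_n)$ and $W^I_n$ are expandable, with leading terms $\lambda^I(S+h)$, $r^I(S+h)$ and $w^I(S+h)$.

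\emph{Step 2: removing the distant constraints.} Let $\lambda$ maximise $L$ on $\Lambda_K$. Since $L(\lambda)\ge0$ and $\lambda^\top h\le0$, \eqref{eq:conc} gives $\|\lambda\|\le C\log n$. On the event $\Omega$ for the whole vector $Y$, the right side of \eqref{eq:drop} is then $O(\log n)$. But $\sqrt n(\E Y)_j<-\log^2n$ for $j\notin K$. So the calibrated test agrees with the $K$-test outside an event of probability $O(\omega)$.

By Lemma \ref{lem:gauss}(iii), the Gaussian tests for $K_0$ and $K$ agree outside a negligible event. It is therefore enough to prove the theorem for the $K$-test, with $\Delta=\Delta(h,\Sigma)$. If $K=\emptyset$, this test rejects with probability $\alpha$ and $\Delta=0$. From now on $K\ne\emptyset$.

\emph{Step 3: an exact reduction to the Gaussian rejection regions.} Put $T_\emptyset=S+h$. For $I\ne\emptyset$, write $\lambda=\lambda^I_n$ and $c=c_{|I|}$, and define
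\[
\rho_I=\Big(\frac{\lambda^\top\Sigma\lambda-W^I_n+\hat c_I}{c}\Big)^{-1/2},\qquad T_I=\rho_I\Sigma\lambda+\nabla L(\lambda).
\]
The fraction is expandable with leading term $1$. So $\rho_I=1+o(1)$ uniformly on $\Omega$, and $T_I$ is expandable with leading term $S+h$. The coordinates of $\nabla L(\lambda)$ in $I$ vanish, and hence
\begin{equation}\label{eq:straight}
\lambda^I(T_I)=\rho_I\lambda^I_n,\qquad r^I(T_I)=\nabla L(\lambda^I_n),\qquad w^I(T_I)-c_{|I|}=\rho_I^2(W^I_n-\hat c_I).
\end{equation}
Let $\pi^J_n$ be the rejection probability of the $J$-test. By \eqref{eq:KKT} and \eqref{eq:straight}, for every $J\subseteq K$,
\begin{equation}\label{eq:sum}
\pi^J_n=\sum_{I\subseteq J}\E\{\varphi^J_I(T_I)1_\Omega\}+O(\eps^s).
\end{equation}
For $I\ne\emptyset$, the function $\varphi^J_I$ is the difference of the indicators of the convex sets $R^J_I$ and $R^J_I\cap\{w^I\le c_{|I|}\}$. So Lemma \ref{lem:edge} applies to each term.

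\emph{Step 4: choice of the corrections.} Let $J\ne\emptyset$ and suppose $\max_{j\in J}|h_j|\le1$. Applying Steps 1 and 3 and Lemma \ref{lem:edge} to $Y_J$ alone gives
\begin{equation}\label{eq:expJ}
\pi^J_n=\pi^J+\sum_{j=1}^{s-1}\eps^je^J_j(h_J,\kappa_J)+O(\eps^s),
\end{equation}
where $\kappa_J$ denotes the central moments of $Y_J$. The function $e^J_j$ is smooth in $h_J$ and has weight $j$ in $\kappa_J$. To check smoothness in $\Sigma$, use the coordinates $(\lambda^I,r^I)$, in which $R^J_I$ is fixed, and substitute $\lambda^I=y\|y\|/(y^\top\Sigma y)^{1/2}$. Then $w^I=\|y\|^2$, so the domain of integration is fixed, and we may differentiate under the integral.

We choose the $a^I_j$ by induction on $j<s$ so that
\begin{equation}\label{eq:vanish}
e^J_i(0,\kappa_J)=0\qquad\text{for all $i\le j$ and all $J\ne\emptyset$},
\end{equation}
whenever $\kappa_J$ comes from a law satisfying (A1) and (A3) for some $\eta$. By truncation and continuity it suffices to achieve this for bounded $Y_J$. Centring does not change $\kappa_J$, so we may also take $\E Y_J=0$.

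Suppose the corrections of order less than $j$ have been chosen, and set the others to zero. Let $b^J_j(\kappa_J)$ be the resulting value of $e^J_j(0,\kappa_J)$; it has weight $j$. Now add $\eps^ja^I_j(\hat\kappa_I)$ to each $\hat c_I$, keeping $T_I$ and $\rho_I$ as they were. By \eqref{eq:straight}, the new test rejects with active set $I$ exactly when
\[
T_I\in R^J_I,\qquad w^I(T_I)>c_{|I|}+\eps^j\rho_I^2a^I_j(\hat\kappa_I).
\]
As $Y_J$ is bounded, $\rho_I^2a^I_j(\hat\kappa_I)=a^I_j(\kappa_I)+o(1)$ uniformly outside a negligible event. Bound the threshold above and below by deterministic ones and apply Lemma \ref{lem:edge} and Lemma \ref{lem:gauss}(i). Since $j<s$, this shows that $\pi^J_n$ decreases by $\eps^j$ times the left side of
\begin{equation}\label{eq:tri}
\sum_{\emptyset\ne I\subseteq J}\pr\{N(0,\Sigma)\in R^J_I\}\,f_{|I|}(c_{|I|})\,a^I_j(\kappa_I)=b^J_j(\kappa_J),
\end{equation}
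up to $o(\eps^j)$. Thus \eqref{eq:vanish} holds if \eqref{eq:tri} holds for all $J$. The system \eqref{eq:tri} is triangular with respect to inclusion. Its coefficients are smooth in $\Sigma$ and its diagonal coefficients are positive. It therefore has a unique solution, and the solution has weight $j$. This completes the induction.

The argument also shows that, at the moments of bounded laws, $a^I_j$ is determined by the requirement that the $\eps^j$ terms of the rejection probabilities vanish. For fixed $\Sigma$ these moments fill an open set, as one sees by perturbing the density on the ball in (A3) by small polynomials. Hence the polynomials $a^I_j$ do not depend on $s$, $q$ or $\eta$.

\emph{Step 5: the uniform estimate.} Let $J=\{j\in K:|h_j|\le1\}$ and $B=\{z:I(z)\not\subseteq J\}$. By \eqref{eq:expJ}, \eqref{eq:vanish} and smoothness in $h_J$,
\begin{equation}\label{eq:near}
\pi^J_n=\pi^J+O(\eps\|h_J\|)+O(\eps^s).
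\end{equation}
This also holds for $J=\emptyset$, when both probabilities equal $\alpha$. Next, by \eqref{eq:sum},
\[
\pi^K_n-\pi^J_n=\sum_{I\not\subseteq J}\E\{\varphi^K_I(T_I)1_\Omega\}-\sum_{I\subseteq J}\E\{(\varphi^J_I-\varphi^K_I)(T_I)1_\Omega\}+O(\eps^s).
\]
Every function in these sums lies between $0$ and $1_B$. This is clear for the first sum. For the second, note that $R^K_I\subseteq R^J_I$. If $z\in R^J_I$ and $I(z)\subseteq J$, then also $z\in R^J_{I(z)}$, so $I(z)=I$ and $z\in R^K_I$. We may therefore apply \eqref{eq:rel} to each term, which gives
\begin{equation}\label{eq:far}
\pi^K_n-\pi^J_n=\pi^K-\pi^J+O(\eps\log^Cn)\,\pr(Z\in B)+O(\eps^s).
\end{equation}

It remains to show that
\begin{equation}\label{eq:slack}
\|h_J\|+\pr(Z\in B)\le C\Delta.
\end{equation}
The bound on $\pr(Z\in B)$ follows from Lemma \ref{lem:gauss}(ii), because $\|h_I\|>1$ when $I\not\subseteq J$. The event $\{Z\in R^J_J\}$ depends only on $Z_J$, whose mean is bounded, so it has probability at least $1/C$. On this event either $I(Z)=J$ or $Z\in B$. Using Lemma \ref{lem:gauss}(ii) again,
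\[
\|h_J\|/C\le\|h_J\|\,\pr\{I(Z)=J\}+\|h_J\|\,\pr(Z\in B)\le C\Delta.
\]
This proves \eqref{eq:slack}. Adding \eqref{eq:near} and \eqref{eq:far} now gives $\pi^K_n=\alpha-\Delta+O(\Delta\,\eps\log^Cn)+O(\eps^s)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Take $Y=Y(X;x_0)$, which satisfies \eqref{eq:null}. Each coordinate of $Y$ is bounded in absolute value by $d(x_0,X)$, so (P1) gives (A1) with a different constant. By (P2), the right side of \eqref{eq:legs} is at most $-2\eta$. Every leg other than the maximising one therefore has folded mean at most $-\eta$, which is (A2). On each $p$-dimensional stratum, $X\mapsto Y_K$ consists of sign changes and a translation of the $p$ coordinates, so (P3) gives (A3).

There are finitely many strata, and so Theorem \ref{thm:euclid} gives \eqref{eq:main}. Parts (ii) and (iii) of Lemma \ref{lem:gauss} give \eqref{eq:Delta}. For fixed $\mu$, each $h_j$ is zero or a negative constant times $\sqrt n$. Then $\Delta_n(\mu)$ is exponentially small, which proves (i). For large $n$ the factor multiplying $\Delta_n(\mu)$ in \eqref{eq:main} is positive. This proves (ii), after enlarging $C$ to cover small $n$. \qed

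\subsection{Proof of Proposition \ref{prop:opt}}
That tests of inequalities with constant null rejection probability have poor power is known; see \cite{And12}. For the rate we use an argument of the kind that proves Hardy's uncertainty principle.

The experiments $(\mu_{n,t}^{\otimes n})_{t\in\R}$ are locally asymptotically normal with unit information. A pointwise limit of power functions is then a power function in the experiment $N(t,1)$ \cite[Theorem 15.1]{vdV}. So, with $\phi$ the standard normal density, there is a function $g$ with $|g|\le1$ such that
\[
\pi(t)-\alpha=e^{-t^2/2}\Psi(t),\qquad\Psi(t)=\int g(z)e^{tz}\phi(z)\dd z.
\]
The function $\Psi$ is entire and $|\Psi(t)|\le\exp\{(\operatorname{Re}t)^2/2\}$.

Suppose the upper limit in the proposition is less than $-1/2$. Then $|\Psi(-x)|\le Ce^{-bx^2}$ for $x\ge0$ and some $b>0$. The function $\Theta(u)=\Psi(-\sqrt u)$ is holomorphic in the upper half-plane and continuous on its closure. It is bounded on the real axis and satisfies $|\Theta(u)|\le e^{|u|/2}$. By the Phragm\'en--Lindel\"of principle in each quadrant, $e^{\ii u/2}\Theta(u)$ is bounded. A bounded holomorphic function $F\not\equiv0$ on the half-plane satisfies $\int\log|F(x)|(1+x^2)^{-1}\dd x>-\infty$ \cite[Chapter III]{Koosis}. But $\log|\Theta(x)|\le\log C-bx$ for $x>0$. Hence $\Psi\equiv0$ and $\pi\equiv\alpha$.

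For $\mathcal C^{(s)}$, apply Proposition \ref{prop:first} with $h=(0,\sigma t)$. In the limit the inequality is active when $G_p+t\ge0$, and the statistic is $\|G'\|^2+(G_p+t)_+^2$. So $\pi(t)\to1$ as $t\to\infty$. By Lemma \ref{lem:gauss}(ii), $\alpha-\pi(t)$ lies between two positive multiples of $\Phi(t)$ for $t\le-1$, which gives equality. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Take $s=2$. Steps 1--3 of the proof of Theorem \ref{thm:euclid} remain valid with every $c_{|I|}$ and $\hat c_I$ replaced by $c$, and with $\varphi^J_\emptyset=0$. The constants are locally uniform in $c>0$. Lemma \ref{lem:edge} then gives the expansion in (i), with a coefficient of $\eps$ that is continuous in the second and third moments of $Y_K$. To identify this coefficient, and $a^I_1$, we may assume that $Y_K$ is bounded.

Replacing $(U,V)$ by $(U_0,V_0)$ does not change the constraints, so we may take $\Sigma$ to be the identity. We use a signed root, as in \cite{DR}. Indices $a,b,e$ run over $1,\dots,p-1$, indices $j,k,l$ run over $1,\dots,p$, and repeated indices other than $p$ are summed. Put $A_{jk}=\sum_i\zeta_{ij}\zeta_{ik}-\delta_{jk}$ and $B_{jkl}=\sum_i\zeta_{ij}\zeta_{ik}\zeta_{il}$, and define
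\begin{align*}
R_a&=S_a-\tfrac12A_{ab}S_b+\tfrac13B_{abe}S_bS_e,\\
R_p&=S_p-\tfrac12A_{pp}S_p-A_{pa}S_a+\tfrac13B_{ppp}S_p^2+B_{ppa}S_pS_a+B_{pab}S_aS_b.
\end{align*}
Write $\doteq$ for equality up to $O(\eps^2\log^Cn)$ outside a negligible event. From \eqref{eq:grad},
\[
W^K_n\doteq S_jS_j-A_{jk}S_jS_k+\tfrac23B_{jkl}S_jS_kS_l\doteq\|R\|^2,
\]
and likewise $W^E_n\doteq\|R_E\|^2$. Also $\partial_pL(\lambda^E_n)\doteq S_p-A_{pa}S_a+B_{pab}S_aS_b$, so that
\[
R_p\doteq\partial_pL(\lambda^E_n)\,\big(1-\tfrac12A_{pp}+\tfrac13B_{ppp}S_p+B_{ppa}S_a\big).
\]
The inequality is active exactly when $\partial_pL(\lambda^E_n)\ge0$. Lemma \ref{lem:edge} applies to $R$. Up to errors $o(\eps)$ in probabilities, we may therefore replace $W_n$ by $\|R_E\|^2+(R_p)_+^2$, and the event that the inequality is active by $\{R_p\ge0\}$.

Let $\tau=\ii t$ and $m_{jk}=\delta_{jk}+\tau_j\tau_k$, and write $\kappa_{jkl}$ for the third moments. By \eqref{eq:part} and \eqref{eq:u}, the polynomial $\tilde P_1$ for $R$ is
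\begin{align*}
&\tfrac16\kappa_{jkl}\tau_j\tau_k\tau_l+\tau_a\big(-\tfrac12\kappa_{abl}m_{lb}+\tfrac13\kappa_{abe}m_{be}\big)\\
&\quad+\tau_p\big(-\tfrac12\kappa_{ppl}m_{lp}-\kappa_{pal}m_{la}+\tfrac13\kappa_{ppp}m_{pp}+\kappa_{ppa}m_{pa}+\kappa_{pab}m_{ab}\big).
\end{align*}
The cubic terms cancel, leaving $-(\kappa_{abb}\tau_a+\gamma\tau_p)/6$. Hence $P_1(z)=-(\kappa_{abb}z_a+\gamma z_p)/6$. The terms in $z_a$ integrate to zero over the regions concerned, by symmetry. For the remaining term,
\begin{equation}\label{eq:two}
\begin{aligned}
\E(G_p;\,G_p\ge0,\ \|G'\|^2+G_p^2>c)&=\{1-H_{p+1}(c)\}/\sqrt{2\pi},\\
\E(G_p;\,G_p<0,\ \|G'\|^2>c)&=-\{1-H_{p-1}(c)\}/\sqrt{2\pi}.
\end{aligned}
\end{equation}
The first identity holds because weighting by $(G_p)_+$ turns $G_p^2$ into a $\chi^2_2$ variable. Since $H_{p-1}-H_{p+1}=2f_{p+1}$, part (i) follows.

For (ii), such constants would have to tend to one. By (i) and the identity $cf_d(c)=df_{d+2}(c)$, we would then have
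\[
\sqrt n(b_n-1)\to-\frac{2\gamma}{3\sqrt{2\pi}}\,\frac{f_{p+1}(c)}{(p-1)f_{p+1}(c)+pf_{p+2}(c)}
\]
for every $c>0$. The right side is not constant, because $f_{p+2}(c)/f_{p+1}(c)$ is proportional to $\sqrt c$.

For (iii), $P_1$ is odd, so a test with only equality constraints has no term of order $\eps$. Thus $a^E_1=0$. By \eqref{eq:two}, the uncorrected $K$-test has $b^K_1=-\gamma\{1-H_{p+1}(c_p)-\alpha\}/(6\sqrt{2\pi})$. For $p=1$ the term $-\alpha$ comes from the randomisation. Equation \eqref{eq:tri} reads $\frac12f_p(c_p)a^K_1=b^K_1$, which gives the formula. \qed

\subsection{Proof of Theorem \ref{thm:boot}}
The empirical law converges to $\mu$ in the quadratic Wasserstein metric. By Proposition \ref{prop:first}, $(\sqrt n\,\bar V/\sigma,W_n(x_0))$ converges in distribution to
\[
(t,w)=\big(G_p+\beta^\top G',\ \|G'\|^2+(G_p)_+^2\big).
\]
The bootstrap quantile is a function of $n$ and the empirical law. By Skorokhod's theorem we may therefore assume that both convergences are almost sure. Fix a realisation with $t\ne0$ and apply Proposition \ref{prop:first} to the empirical laws, which are uniformly square integrable.

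If $t>0$, then $\bar x_n$ eventually lies in an open page. All $p$ constraints at $\bar x_n$ are equalities with empirical mean zero, so $W^*_n(\bar x_n)$ has limit $\chi^2_p$. If $t<0$, then $\bar x_n$ eventually lies on the spine. The proposition applies with $h=(0,\sigma t)$, and the limit is the law that defines $c^*(t)$.

Let $p\ge2$. Both limit laws have continuous, strictly increasing distribution functions on $[0,\infty)$, so the bootstrap quantile tends to $c^*(t)$. Given $t$, the vector $G'$ has a density, and $w=\|G'\|^2+(t-\beta^\top G')_+^2$ is strictly convex in $G'$. Hence $w\ne c^*(t)$ almost surely, and the stated limit follows.

Let $p=1$. If $t<0$, then $W_n(x_0)=0$ eventually, and $x_0$ is covered. If $t>0$, the quantile tends to $c_1$. The limit is therefore $\pr(G_1>\sqrt{c_1})=\alpha/2$.

Finally, let $p=2$ and $|\beta|\to\infty$. Then $c^*(t)$ tends to $c_2$ or $c_1$ according to the sign of $\beta G'$. This sign is independent of $w$, and $w$ has distribution function $(H_1+H_2)/2$. Averaging the four tail probabilities gives the last assertion. \qed

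\end{document}
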